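# A Short Proof of Torpid Mixing for the Potts and Independent Set Models on the Torus

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the torpid mixing theorems of Borgs, Chayes, Frieze, Kim, Tetali, Vigoda and Vu on the torus $(\mathbf Z/L\mathbf Z)^d$, $d\ge2$. For the Potts model with $q\ge q_0(d)$ and $L\ge3$, the mixing time is at least $\exp(L^{d-1})$ for the Swendsen-Wang algorithm at the transition point, and for Glauber dynamics at and below the transition temperature. The proof replaces Pirogov-Sinai theory by a single Peierls estimate, which follows from the FKG inequality by averaging over the symmetries of the torus. For the independent set model with even $L\ge4$ and fugacity $\lambda\ge\lambda_0(d,\rho)$, we prove the same bound for chains that change at most a fraction $\rho<1$ of the sites in a step.

# 1 Introduction

A Monte Carlo Markov chain (MCMC) mixes slowly, or *torpidly*, if its equilibrium measure gives substantial weight to two phases and the chain can pass between them only through unlikely states. Borgs, Chayes, Frieze, Kim, Tetali, Vigoda and Vu [4] established this picture for the Potts model and the independent set model on the torus. In this paper we reprove both of their theorems by elementary means. We describe the Potts model first.

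Let $T_{L,d}=(V,E)$ be the nearest-neighbor graph on $(\mathbf Z/L\mathbf Z)^d$, with $d\ge2$ and $L\ge3$. It has $N=L^d$ vertices and $m=dN$ edges. The $q$-state Potts measure $\mu$ at inverse temperature $\beta>0$ gives a coloring $\sigma\in[q]^V$ a probability proportional to $e^{\beta k}$, where $k$ is the number of monochromatic edges. Let $\beta_c=\beta_c(q,d)$ be the transition point on $\mathbf Z^d$, that is, the infimum of the $\beta$ with positive spontaneous magnetization.

For large $q$, Theorem 1 of [4] gives a lower bound $e^{KL/(\log L)^2}$ on the mixing times of the Swendsen-Wang algorithm at $\beta_c$ and of Glauber dynamics at $\beta\ge\beta_c$. Its proof imports the Pirogov-Sinai analysis of Borgs, Kotecký and Miracle-Solé [6]. Borgs, Chayes and Tetali [5] reached the optimal exponent $L^{d-1}$ by developing that theory on the torus. For $d=2$, Gheissari and Lubetzky [12] treated all $q>4$ by planar methods, using the discontinuity of the transition ([9], [15]) as an input.

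**Theorem 1** *For $d\ge2$ there is a $q_0(d)$ such that the following hold for all integers $q\ge q_0(d)$ and $L\ge3$.*

**(a)** *At $\beta=\beta_c$, the Swendsen-Wang algorithm on $T_{L,d}$ has mixing time $\tau_{SW}\ge e^{L^{d-1}}$.*

**(b)** *For every $\beta\ge\beta_c$, Glauber dynamics on $T_{L,d}$ has mixing time $\tau_{GD}\ge e^{L^{d-1}}$.*

*If moreover $L\ge L_0(d)$, both mixing times are at least $e^{\beta L^{d-1}/(32d+16)}$.*

This contains Theorem 1 of [4], with $K=1$, and the lower bounds of [5]. Our contribution is the proof, which has three steps.

1. The FKG inequality bounds the free and wired partition functions of any region by powers of the partition function of the torus. Multiplying two such bounds gives a Peierls estimate at every temperature (Lemmas 7 and 8).
2. Comparing tori of different sizes shows that neither phase is too unlikely at $\beta_c$ (Lemmas 9–11).
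3. We define the ordered phase so that entering it requires one cutset of size of order $L^{d-1}$ (Lemma 4). A union bound then finishes the proof.

There is no cluster expansion, no induction over nested contours, and no large deviation estimate. The only facts about the model that we quote are (P1)–(P3) in Section 3. They hold for every $q\ge2$ and say nothing about the order of the transition.

Several ingredients are borrowed. The averaging in Lemma 7 is the usual proof of Shearer's inequality [7]. It takes the role that chessboard estimates have in the work of Kotecký and Shlosman [14], but needs no reflections and allows odd $L$. We know of no earlier derivation of Lemma 8 from it. Bottlenecks given by one large contour go back to Thomas [16], and [12] uses a connectivity event as a random cluster bottleneck. The splitting of a Swendsen-Wang step into single-edge updates appears in Ullrich [18]. The use of minimal cutsets follows [4].

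We turn to the independent set model, where $L$ is even and an independent set $I$ has probability $\mu(I)$ proportional to $\lambda^{|I|}$. A chain is *$\rho$-quasi-local* if each step changes at most $\rho N$ sites. Theorem 2 of [4] bounds the mixing time of such chains below by $e^{KL^{d-1}/(\log L)^2}$ for large $\lambda$. Galvin [11] obtained a bound of this form for much smaller $\lambda$ in high dimension. For Glauber dynamics with $d=2$, see [2] for a bound without the logarithm.

**Theorem 2** *For $d\ge2$ and $0<\rho<1$ there is a $\lambda_0(d,\rho)$ such that, for $\lambda\ge\lambda_0(d,\rho)$ and even $L\ge4$, every ergodic $\rho$-quasi-local chain on the independent sets of $T_{L,d}$ with stationary measure $\mu$ has mixing time at least $e^{L^{d-1}}$. In particular, this holds for Glauber dynamics when $\lambda\ge\lambda_0(d,1/2)$.*

The proof in [4] likewise takes $L$ even and lets the threshold for $\lambda$ depend on $\rho$. Like that proof, ours uses Dobrushin's shift [8]. We apply it once, to an arbitrary cut, and then compute an exponential moment, in the spirit of the artificial magnetic field of [5].

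# 2 Mixing Time

Let $(X_t)$ be a finite ergodic Markov chain with stationary measure $\nu$. Its mixing time $\tau$ is the least $t$ such that, from every initial state, the law of $X_t$ is within $1/(2e)$ of $\nu$ in total variation. For the stationary chain and a set of states $S$ with complement $\overline S$, put
$$Q(S)=\Pr(X_0\in S,\ X_1\notin S).$$
Stationarity gives $Q(S)=Q(\overline S)$. We use the standard conductance bound.

**Lemma 1** *If $0<\nu(S)<1$, then $\tau\ge\min\{\nu(S),\nu(\overline S)\}/(4Q(S))$.*

**Proof:** We may assume $\nu(S)\le1/2$. Then
$$\tau Q(S)\ge\Pr(X_0\in S,\ X_\tau\notin S)\ge\nu(S)\Big(\frac12-\frac1{2e}\Big)\ge\frac{\nu(S)}4.\qquad\square$$

# 3 MCMC Algorithms

**Glauber Dynamics:** In either model, pick a uniformly random vertex and resample its state from $\mu$, given the states of all other vertices.

For the Potts model, put $v=e^\beta-1$. Consider pairs $(\sigma,A)$, where $\sigma$ is a coloring and $A$ is a set of monochromatic edges. Give such a pair the *weight* $v^{|A|}$, and let $Z$ be the total weight. The Edwards-Sokal measure [10] is $\pi(\sigma,A)=v^{|A|}/Z$.

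Edges in $A$ are *open*, the others are *closed*, and the vertex sets of the components of $(V,A)$ are *clusters*. The marginals of $\pi$ are $\mu$ and the random cluster measure
$$\phi(A)=v^{|A|}q^{c(A)}/Z,$$
where $c(A)$ is the number of clusters.

**Swendsen-Wang Algorithm:** From $\sigma_t$,

**SW1** Draw $A_t$ from $\pi(\cdot\mid\sigma_t)$, by opening each monochromatic edge independently with probability $1-e^{-\beta}$.

**SW2** Draw $\sigma_{t+1}$ from $\pi(\cdot\mid A_t)$, by giving the clusters independent uniform colors.

The sequence $(A_t)$ is an ergodic chain with stationary measure $\phi$. Its mixing time is at most $\tau_{SW}+1$, since $\tau_{SW}$ steps after $\sigma_1$ the coloring has law within $1/(2e)$ of $\mu$.

An event is *increasing* if it is preserved by opening edges. The following facts are standard; see [1] and [13, Chapters 3–5].

**(P1)** (FKG inequality.) Under $\phi$, conditioned on the states of any set of edges, any two increasing events are positively correlated. So are any two decreasing events.

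**(P2)** The probability of an increasing event is nondecreasing in $\beta$.

**(P3)** Let $\phi^0$ and $\phi^1$ be the free and wired random cluster measures on $\mathbf Z^d$. For an increasing event $X$ depending on finitely many edges,
$$\phi^0(X)\le\liminf_{L\to\infty}\phi(X)\le\limsup_{L\to\infty}\phi(X)\le\phi^1(X).$$
If $\beta<\beta_c$, then $\phi^1$-almost surely there is no infinite cluster. If $\beta>\beta_c$, then $\phi^0$-almost surely there is one.

We use (P3) only to identify the point constructed in Lemma 11 with $\beta_c$.

# 4 Minimal Cutsets and Seas

For $W\subset V$, let $\overline W=V\setminus W$, and let $E(W)$ be the set of edges inside $W$. The *cut* $\partial W$ is the set of edges between $W$ and $\overline W$. Call $W$ a *droplet* if $0<|W|\le N/2$ and both $W$ and $\overline W$ are connected. The boundaries of droplets are exactly the minimal nonempty cuts.

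The next two lemmas are crude forms of known estimates ([3], and [4, Lemma 3]). They are proved in the appendices.

**Lemma 2** *Let $0<|W|\le N/2$ and $n=|\partial W|$. Then $|W|\le Ln$ and $|W|\le n^2$. If $L>2d$ and $|W|\ge2$, then $n>2d$.*

**Lemma 3** *There is a $\kappa=\kappa(d)\ge2$ such that at most $N\kappa^n$ droplets have $|\partial W|=n$, and at most $n^2\kappa^n$ of these contain a given vertex.*

Let $C$ be a nonempty connected set. If $D$ is a component of $\overline C$, then every edge of $\partial D$ joins $D$ to $C$. Also $\overline D$ is connected, since every other component of $\overline C$ is adjacent to $C$.

Call $C$ a *sea* if every component of $\overline C$ has fewer than $N/2$ vertices. These components are then droplets, the *holes* of $C$. If $C$ is not a sea, then $\overline C$ has a unique component $D$ with $|D|\ge N/2$. In that case $\overline D$ is a droplet containing $C$, the *hull* of $C$.

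A connected set containing a sea is a sea. Any two seas intersect. Otherwise one would lie in a hole $D$ of the other, and so would avoid the connected set $\overline D$, which has more than $N/2$ vertices.

**Lemma 4** *Suppose a sea is the union of $k$ nonempty connected sets, none of which is a sea. Then one of them has a hull $W$ with $|\partial W|\ge L^{d-1}/(2k)$.*

**Proof:** Let $W_1,\dots,W_k$ be the hulls, and let $U$ range over the components of $V\setminus\bigcup_iW_i$. Each $U$ avoids the sea, so $|U|<N/2$. The cuts $\partial U$ are disjoint subsets of $\bigcup_i\partial W_i$. By Lemma 2,
$$N\le\sum_i|W_i|+\sum_U|U|\le2L\sum_i|\partial W_i|.\qquad\square$$

# 5 Independent Sets

This section proves Theorem 2 and is not used afterwards. Let $L\ge4$ be even and $\lambda\ge1$, and let $V_{odd}$ and $V_{even}$ be the two parity classes. An edge is *vacant* if neither endpoint is in $I$.

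**Lemma 5** *For every $W\subset V$, the probability that all edges of $\partial W$ are vacant is at most $\lambda^{-|\partial W|/(4d)}$.*

**Proof:** The sum of $|W\setminus(W+u)|$ over the $2d$ unit vectors $u$ is $|\partial W|$. So we can fix $u$ and a set $J\subset W\setminus(W+u)$, contained in one parity class, with $|J|\ge|\partial W|/(4d)$. If all edges of $\partial W$ are vacant, put
$$I'=(I\setminus W)\cup\big((I\cap W)+u\big)\cup J.$$
The three parts lie in the disjoint sets $\overline W$, $W\cap(W+u)$ and $W\setminus(W+u)$. Hence $I\mapsto I'$ is injective and $|I'|=|I|+|J|$.

Each part is independent, and the first has no neighbor in $W$. If $x\in J$ were adjacent to $y+u$ with $y\in I\cap W$, then $\{x-u,y\}$ would be a non-vacant edge of $\partial W$. So $I'$ is independent, and $\mu(I)=\lambda^{-|J|}\mu(I')$. Now sum over $I$. $\square$

Let $M=|I\cap V_{odd}|-|I\cap V_{even}|$.

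**Lemma 6** *If $\lambda\ge\lambda_0(d,\rho)$, then $\mu(|M|\le\rho N/2)\le e^{-2L^{d-1}}$.*

**Proof:** The set $U=(I\cap V_{odd})\cup(V_{even}\setminus I)$ has $N/2+M$ vertices, and all edges of $\partial U$ are vacant. Every cut is a disjoint union of minimal nonempty cuts. So we can choose a family $\mathcal F(I)$ of droplets whose boundaries partition $\partial U$. The symmetric difference of these droplets has boundary $\partial U$, and therefore equals $U$ or $\overline U$. Thus
$$R:=\sum_{W\in\mathcal F(I)}|W|\ge N/2-|M|.$$

A fixed family $\mathcal G$ of droplets can be contained in $\mathcal F(I)$ only if its boundaries are disjoint. Lemma 5, applied to its symmetric difference, then gives
$$\mu\big(\mathcal G\subset\mathcal F(I)\big)\le\prod_{W\in\mathcal G}\lambda^{-|\partial W|/(4d)}.$$
Put $s=6/(1-\rho)$, and expand $e^{sR/L}=\sum_{\mathcal G\subset\mathcal F(I)}\prod_{W\in\mathcal G}(e^{s|W|/L}-1)$. If $|\partial W|=n$, Lemma 2 gives $e^{s|W|/L}-1\le sn^2e^{sn}/L$. So by Lemma 3, for large $\lambda$,
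$$\mathbf E\,e^{sR/L}\le\prod_{W}\Big(1+\lambda^{-|\partial W|/(4d)}\big(e^{s|W|/L}-1\big)\Big)\le\exp\Big(L^{d-1}\sum_{n\ge1}sn^2\big(\kappa e^s\lambda^{-1/(4d)}\big)^n\Big)\le e^{L^{d-1}}.$$
If $|M|\le\rho N/2$, then $sR/L\ge3L^{d-1}$. Markov's inequality completes the proof. $\square$

**Proof of Theorem 2:** Let $S=\{M>\rho N/2\}$. A unit translation changes the sign of $M$, so Lemma 6 gives $1/4\le\mu(S)\le1/2$. A step changes $M$ by at most $\rho N$, so a step leaving $S$ ends in $\{|M|\le\rho N/2\}$. Hence $Q(S)\le e^{-2L^{d-1}}$, and Lemma 1 gives $\tau\ge e^{2L^{d-1}}/16\ge e^{L^{d-1}}$. $\square$

# 6 The Potts Model on a $d$-dimensional Torus

Put $z=Z^{1/m}$. The pairs with $A=\emptyset$ have total weight $q^N$, and those with a given constant coloring have total weight $e^{\beta m}$. Hence
$$z\ge\max\{q^{1/d},e^\beta\}.\tag{1}$$
The automorphism group of the torus is transitive on edges, so all edges have the same probability $r$ of being open.

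**Lemma 7** *For every $\beta>0$ and $F\subset E$,*
$$r^{|F|}\le\phi(F\text{ open})\le\big(q^{1/m}v/z\big)^{|F|},\qquad(1-r)^{|F|}\le\phi(F\text{ closed})\le\big(q^{1/d}/z\big)^{|F|}.$$

**Proof:** Order the edges, and for an edge $b$ let $p_b=\phi(b\text{ open}\mid\text{all earlier edges open})$. We have
$$\phi(F\text{ open})=\prod_{b\in F}\phi(b\text{ open}\mid\text{all earlier edges of }F\text{ open}).$$
By (P1), the factor indexed by $b$ lies between $r$ and $p_b$. This proves the lower bound. It also shows that, for every automorphism $g$,
$$\phi(F\text{ open})=\phi(gF\text{ open})\le\prod_{b\in gF}p_b.$$
Each edge belongs to $gF$ for a fraction $|F|/m$ of the automorphisms. Taking the geometric mean over $g$ gives
$$\phi(F\text{ open})\le\Big(\prod_{b\in E}p_b\Big)^{|F|/m}=\phi(E\text{ open})^{|F|/m}=(qv^m/Z)^{|F|/m}.$$
The proof for closed edges is the same, with $\phi(E\text{ closed})=q^N/Z$. $\square$

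For $\emptyset\ne W\subsetneq V$, let $X_W$ be the event that all edges of $\partial W$ are closed and that their endpoints in $W$ all have the same color. It arises as follows.

$(*)$ *If $C$ is a cluster of $A$ or a component of a color class of $\sigma$, and $D$ is a component of $\overline C$, then $(\sigma,A)\in X_{\overline D}$.*

Indeed, $C$ is monochromatic, every edge leaving it is closed, and every edge of $\partial D$ joins $D$ to $C$.

The next lemma is the Peierls estimate on which everything rests.

**Lemma 8** *For every $\beta>0$ and $\emptyset\ne W\subsetneq V$,*
$$\pi(X_W)\le q^{1-|E(W)|/m}\,z^{-|\partial W|/2}.$$

**Proof:** Put $n=|\partial W|$, $m_1=|E(W)|$ and $m_0=|E(\overline W)|$. Then $m_0+m_1+n=m$, and counting degrees gives $m_1+n=d|W|+n/2$.

Let $Z_0$ be the total weight of the pairs on the graph induced by $\overline W$. Let $Z_1$ be the total weight of those pairs on the graph induced by $W$ in which all vertices incident to $\partial W$ have the same color. Then $\pi(X_W)=Z_0Z_1/z^m$.

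Closing all edges outside $E(\overline W)$ leaves the colors in $W$ unconstrained. So by Lemma 7,
$$q^{|W|}Z_0=z^m\,\phi\big(E\setminus E(\overline W)\text{ closed}\big)\le z^{m_0}q^{|W|+n/(2d)}.$$
A pair counted in $Z_1$ extends to the torus if we give $\overline W$ the common boundary color and open all edges outside $E(W)$. So by Lemma 7 again,
$$v^{m-m_1}Z_1\le z^m\,\phi\big(E\setminus E(W)\text{ open}\big)\le z^{m_1}v^{m-m_1}q^{1-m_1/m}.$$
Multiplying, we get $\pi(X_W)\le q^{1-m_1/m}q^{n/(2d)}z^{-n}$. Finally, $q^{1/d}\le z$ by (1). $\square$

We define the ordered phase to be the increasing event
$$\mathcal O=\{A:\text{ some cluster of }A\text{ is a sea}\}.$$
Write $C_x$ for the cluster of $x$, and for $k\ge2$ put
$$\varepsilon_k=\sum_{n>2d,\ n^2\ge k}n^2\kappa^nq^{1-n/(2d)}.$$
Since $\varepsilon_2\to0$ as $q\to\infty$, we may assume from now on that
$$3\varepsilon_2+2q^{-1/2}+4q^{-1/(2d)}\le1/16.\tag{2}$$
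In particular the series converges, and $\varepsilon_k\to0$ as $k\to\infty$.

**Lemma 9** *Let $L>2d$. For every $\beta>0$, vertex $x$ and edge $b$:*

**(a)** $\phi(A\notin\mathcal O,\ |C_x|\ge k)\le\varepsilon_k$ *for $k\ge2$.*

**(b)** $\phi(A\in\mathcal O,\ C_x\text{ is not a sea})\le\varepsilon_2+q^{-1/2}$.

**(c)** *If $r\ge1/4$, the symmetric difference of the events $\{b\text{ open}\}$ and $\mathcal O$ has probability at most $1/16$.*

**Proof:** By (1) and Lemmas 2, 3 and 8, the sum of $\pi(X_W)$ over droplets $W\ni x$ with $|W|\ge k$ is at most $\varepsilon_k$. The same holds for the sum of $\pi(X_{\overline W})$.

**(a)** The hull $W$ of $C_x$ is such a droplet, and $X_W$ occurs by $(*)$.

**(b)** Here $x$ lies in a hole $W$ of the sea, and $X_{\overline W}$ occurs by $(*)$. Holes with $|W|\ge2$ contribute at most $\varepsilon_2$. For $W=\{x\}$, Lemma 8 gives $\pi(X_{\overline W})\le q^{2/N}z^{-d}\le q^{-1/2}$.

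**(c)** By (a), $\phi(b\text{ open},\ A\notin\mathcal O)\le\varepsilon_2$. Suppose instead that $b$ is closed and $A\in\mathcal O$. Then either the event in (b) occurs at an endpoint of $b$, or both endpoints lie in one cluster. The last case has probability at most $1/v$, since opening $b$ multiplies $\phi(A)$ by $v$. Lemma 7 and (1) give
$$r\le q^{1/m-1/d}\,v,\tag{3}$$
so $1/v\le4q^{-1/(2d)}$. Now add these bounds and use (2). $\square$

Next we let the temperature and the size vary. Put $\theta=\log v$, and write $f_L(\theta)=\log z$ and $r_L(\theta)=r$. Differentiating $\log Z$ gives
$$f_L'=r_L,\qquad r_L'=\operatorname{Var}(|A|)/m.$$
Thus $r_L$ increases strictly from $0$ to $1$, and there is a unique $\theta_L$ with $r_L(\theta_L)=1/2$. Put
$$\delta_L=\frac{2d}L+\frac{\log q}{dL^d}.$$

**Lemma 10** *For all $L,L'\ge3$ and all $\theta$, we have $|f_L(\theta)-f_{L'}(\theta)|\le\delta_L+\delta_{L'}$.*

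**Proof:** In $T_{kL,d}$, let $H$ be the set of vertices with some coordinate divisible by $L$. Let $F$ be the set of edges meeting $H$. It contains at most a fraction $2d/L$ of all edges. The set $H$ is connected, and its removal leaves $k^d$ identical cubes.

If $F$ is closed, the cubes do not interact. If $F$ is open, then $H$ and its neighbors have one color, and given that color the cubes again do not interact. Also $|H|$ and $|F|$ are proportional to $k^d$. The two events therefore have total weights $Y_0^{k^d}$ and $qY_1^{k^d}$, where $Y_0$ and $Y_1$ do not depend on $k$.

By the lower bounds in Lemma 7, one of the two events has probability at least $2^{-|F|}$. So with $Y=\max\{Y_0,Y_1\}$, the partition function of $T_{kL,d}$ lies between $Y^{k^d}$ and $2^{|F|}qY^{k^d}$. Hence all the numbers $f_{kL}(\theta)$, $k\ge1$, lie in one interval of length $\delta_L$. Now compare both $f_L$ and $f_{L'}$ with $f_{LL'}$. $\square$

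**Lemma 11** *If $L>2d$ and $\beta=\beta_c$, then both $\phi(\mathcal O)$ and $\phi(\overline{\mathcal O})$ are at least*
$$\eta:=\tfrac14q^{-5}e^{-10d^2L^{d-1}}.$$
*Moreover, $e^{\beta_c}-1\ge q^{1/d}/2$.*

**Proof:** All side lengths in this proof exceed $2d$. By Lemma 9(c),
$$7/16\le\phi(\mathcal O)\le9/16\qquad\text{at }\theta=\theta_L.\tag{4}$$

*The points $\theta_L$ converge.* Suppose $1/4\le r\le3/4$. By Lemma 9(c), any two edges have different states with probability at most $1/8$. The covariance of their indicators is therefore at least $r(1-r)-1/16\ge1/8$, and so $r_L'\ge m/8$. Since $2/m\le\delta_L$, it follows that
$$r_L\ge3/4\ \text{ for }\theta\ge\theta_L+\delta_L,\qquad r_L\le1/4\ \text{ for }\theta\le\theta_L-\delta_L.$$
On the interval $[\theta_L+\delta_L,\ \theta_{L'}-\delta_{L'}]$, if it is nonempty, we thus have $(f_L-f_{L'})'\ge1/2$. By Lemma 10 its length is at most $4(\delta_L+\delta_{L'})$. By symmetry in $L$ and $L'$, we get $|\theta_L-\theta_{L'}|\le5(\delta_L+\delta_{L'})$. So $\theta_L$ has a limit $\theta_*$, and
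$$|\theta_L-\theta_*|\le5\delta_L.$$

*The bounds hold at $\theta_*$.* Changing $\theta$ by $h$ multiplies each $\phi(A)$ by at least $e^{-|h|m}$. Since $e^{-5\delta_Lm}=4\eta$, the first assertion at $\theta_*$ follows from (4). Applying (3) at $\theta_L$ and letting $L\to\infty$ gives $e^{\theta_*}\ge q^{1/d}/2$.

*The point $\theta_*$ corresponds to $\beta_c$.* Let $\Lambda_k=\{-k,\dots,k\}^d$. First fix $\theta>\theta_*$. For large $L$, (4) and (P2) give $\phi(\mathcal O)\ge7/16$. By Lemma 9(b), the cluster of the origin is then a sea with probability at least $3/8$. For fixed $k$ and large $L$, no sea fits inside $\Lambda_k$. So by (P3), with $\phi^1$-probability at least $3/8$ the cluster of the origin leaves every $\Lambda_k$. Hence $\beta\ge\beta_c$.

Now fix $\theta<\theta_*$. For large $L$ we have $\phi(\mathcal O)\le9/16$. By Lemma 9(a), the probability that an open path from $\Lambda_j$ leaves $\Lambda_{j+k}$ is at most $9/16+|\Lambda_j|\varepsilon_k$. Let $L$, then $k$, then $j$ tend to infinity. By (P3), an infinite cluster exists with $\phi^0$-probability at most $9/16$, and so $\beta\le\beta_c$. The two cases together give $e^{\theta_*}=e^{\beta_c}-1$. $\square$

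**Proof of Theorem 1:** Put $\ell=L^{d-1}/(4d+2)$. Choose $L_0=L_0(d)>2d$ so that $\ell\ge112d$ for $L\ge L_0$, and assume first that $L\ge L_0$. Let $\mathcal B$ be the union of the events $X_W$ over droplets with $|\partial W|\ge\ell$. For large $q$, (1) gives $z^{1/4}\ge\kappa\ge2$. So Lemmas 3 and 8 yield
$$\pi(\mathcal B)\le qN\sum_{n\ge\ell}\kappa^nz^{-n/2}\le2qNz^{-\ell/4}.\tag{5}$$

*The Swendsen-Wang algorithm.* Let $\beta=\beta_c$, and run the chain in equilibrium. Given $\sigma_1$, the sets $A_0$ and $A_1$ are independent samples from the product measure $\pi(\cdot\mid\sigma_1)$. Order the edges, and let $B_j$ agree with $A_1$ on the first $j$ edges and with $A_0$ on the rest. Then each pair $(\sigma_1,B_j)$ has law $\pi$.

If $A_0\notin\mathcal O$ and $A_1\in\mathcal O$, then $B_j\notin\mathcal O$ and $B_{j+1}\in\mathcal O$ for some $j<m$. One added edge has then merged two clusters of $B_j$, neither a sea, into a sea. By Lemma 4 and $(*)$, we have $(\sigma_1,B_j)\in\mathcal B$. So the chain $(A_t)$ has $Q(\overline{\mathcal O})\le m\pi(\mathcal B)$, and Lemmas 1 and 11 give
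$$\tau_{SW}+1\ge\frac{\eta}{4m\,\pi(\mathcal B)}.\tag{6}$$

*Glauber dynamics.* Let $\beta\ge\beta_c$, and let $S$ be the set of colorings in which some sea is entirely of color $1$. Since seas intersect, color symmetry gives $\mu(S)\le1/q$. By (P2) and Lemma 11, we also have $\mu(S)\ge\phi(\mathcal O)/q\ge\eta/q$.

Suppose that $\sigma\notin S$ and that recoloring $x$ produces an element of $S$. Then some sea is the union of $\{x\}$ and at most $2d$ components of the color class $\sigma^{-1}(1)$. None of these sets is a sea, so by Lemma 4 one of them has a hull with at least $\ell$ boundary edges. It is not $\{x\}$, which is its own hull and has $2d<\ell$ boundary edges. So by $(*)$, every pair $(\sigma,A)$ lies in $\mathcal B$. Thus $Q(\overline S)\le\pi(\mathcal B)$, and Lemma 1 gives
$$\tau_{GD}\ge\frac{\eta}{4q\,\pi(\mathcal B)}.\tag{7}$$

*The constants.* By (5), the right sides of (6) and (7) are both at least
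$$\frac{z^{\ell/4}}{32\,mN\,q^7\,e^{10d^2L^{d-1}}}.$$
By (1), we have $q^7\le z^{7d}\le z^{\ell/16}$. For $q\ge q_0(d)$ we also have $64\,mNe^{10d^2L^{d-1}}\le q^{\ell/(16d)}\le z^{\ell/16}$. The displayed quantity is therefore at least $2z^{\ell/8}$, and both mixing times are at least $z^{\ell/8}$. By (1) this is at least $e^{\beta L^{d-1}/(32d+16)}$, and also at least $e^{L^{d-1}}$ for large $q$.

*Small tori.* Finally let $3\le L<L_0$, so that $m$ is bounded in terms of $d$. By Lemma 11, $v\ge q^{1/d}/2$ for $\beta\ge\beta_c$.

The set of proper colorings has measure at most $q^N/(qv^m)\le2^m/q\le1/2$. From a proper coloring, a Swendsen-Wang step recolors all vertices independently, so it leaves this set with probability at most $m/q$. A given constant coloring has measure at most $1/q$, and Glauber dynamics leaves it with probability at most $qe^{-2d\beta}\le4^d/q$.

Lemma 1 now gives $\tau_{SW}\ge q/(4m)$ and $\tau_{GD}\ge q/4^{d+1}$. Both exceed $e^{L_0^{d-1}}$ once $q_0(d)$ is large enough. $\square$

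# References

[1] M. Aizenman, J. T. Chayes, L. Chayes and C. M. Newman, *Discontinuity of the magnetization in one-dimensional $1/|x-y|^2$ Ising and Potts models*, J. Statist. Phys. 50 (1988) 1–40.

[2] A. Blanca, D. Galvin, D. Randall and P. Tetali, *Phase coexistence and slow mixing for the hard-core model on $\mathbf Z^2$*, arXiv:1211.6182.

[3] B. Bollobás and I. Leader, *Edge-isoperimetric inequalities in the grid*, Combinatorica 11 (1991) 299–314.

[4] C. Borgs, J. T. Chayes, A. Frieze, J. H. Kim, P. Tetali, E. Vigoda and V. H. Vu, *Torpid mixing of some Monte Carlo Markov chain algorithms in statistical physics*, Microsoft Technical Report MSR-TR-99-40 (1999).

[5] C. Borgs, J. T. Chayes and P. Tetali, *Tight bounds for mixing of the Swendsen-Wang algorithm at the Potts transition point*, Probab. Theory Related Fields 152 (2012) 509–557.

[6] C. Borgs, R. Kotecký and S. Miracle-Solé, *Finite-size scaling for Potts models*, J. Statist. Phys. 62 (1991) 529–551.

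[7] F. R. K. Chung, R. L. Graham, P. Frankl and J. B. Shearer, *Some intersection theorems for ordered sets and graphs*, J. Combin. Theory Ser. A 43 (1986) 23–37.

[8] R. L. Dobrushin, *The problem of uniqueness of a Gibbsian random field and the problem of phase transitions*, Funct. Anal. Appl. 2 (1968) 302–312.

[9] H. Duminil-Copin, M. Gagnebin, M. Harel, I. Manolescu and V. Tassion, *Discontinuity of the phase transition for the planar random-cluster and Potts models with $q>4$*, arXiv:1611.09877.

[10] R. G. Edwards and A. D. Sokal, *Generalization of the Fortuin-Kasteleyn-Swendsen-Wang representation and Monte Carlo algorithm*, Phys. Rev. D 38 (1988) 2009–2012.

[11] D. Galvin, *Sampling independent sets in the discrete torus*, arXiv:1007.4822.

[12] R. Gheissari and E. Lubetzky, *Mixing times of critical 2D Potts models*, arXiv:1607.02182.

[13] G. Grimmett, *The Random-Cluster Model*, Springer, 2006.

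[14] R. Kotecký and S. B. Shlosman, *First-order phase transitions in large entropy lattice models*, Commun. Math. Phys. 83 (1982) 493–515.

[15] G. Ray and Y. Spinka, *A short proof of the discontinuity of phase transition in the planar random-cluster model with $q>4$*, arXiv:1904.10557.

[16] L. Thomas, *Bound on the mass gap for finite volume stochastic Ising models at low temperature*, Commun. Math. Phys. 126 (1989) 1–11.

[17] Á. Timár, *Boundary-connectivity via graph theory*, Proc. Amer. Math. Soc. 141 (2013) 475–480.

[18] M. Ullrich, *Swendsen-Wang is faster than single-bond dynamics*, arXiv:1201.5793.

# Appendices

A *ring* is a cycle of length $L$ parallel to a coordinate axis. There are $L^{d-1}$ rings in each direction, and the rings partition $E$.

## A Proof of Lemma 2

Join each ordered pair of vertices by the path that corrects the coordinates in order, always moving in the positive direction. Each edge lies on $L^{d-1}\binom L2\le NL/2$ of these paths. At least $|W|N/2$ paths go from $W$ to $\overline W$, and each uses an edge of $\partial W$. Hence $|W|\le Ln$. The other claims follow if $n\ge L$, so assume $n<L$.

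Suppose $W$ contains a ring. The $L$ hyperplanes orthogonal to it all meet $W$. One of them contains no edge of $\partial W$, and so lies in $W$. Then all $L^{d-1}$ rings in this direction meet $W$. At least half of them also meet $\overline W$, and each of those contains two edges of $\partial W$. This gives $n\ge L^{d-1}$, a contradiction.

So every ring meeting $W$ contains two edges of $\partial W$, and at most $n/2$ rings meet $W$. A vertex is determined by two rings through it, so $|W|\le n^2$. Two distinct vertices together lie on at least $2d-1$ rings, so $|W|\ge2$ implies $n\ge4d-2>2d$. $\square$

## B Proof of Lemma 3

We use a parity argument, as in Timár [17]. Call two edges *linked* if they lie on a common unit square. Each edge is linked to fewer than $6d$ others. For a droplet $W$, split $\partial W$ into *pieces*, its connected components under this relation.

A unit square meets $\partial W$ in an even number of edges, all in one piece. So each piece meets each unit square evenly. A piece with fewer than $L^{d-1}$ edges also misses some ring in each direction. These $d$ rings and the unit squares generate all cycles modulo $2$. Such a piece therefore meets every cycle evenly, so it is a cut, and by minimality it equals $\partial W$. Thus either $\partial W$ is a single piece, or all its pieces have at least $L^{d-1}$ edges.

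A piece with $k$ edges is covered by a walk of $2(k-1)$ steps between linked edges, around a spanning tree. So there are at most $m(6d)^{2k}$ possible pieces of size $k$. If $k\ge L^{d-1}$, then $m\le2^{dL}\le2^{dk}$. Since $n$ has at most $2^n$ compositions, the number of possible boundaries of size $n$ is at most
$$\big(m+2^{(d+1)n}\big)(6d)^{2n}.$$
Each bounds at most two droplets, which gives the first claim. These droplets have at most $n^2$ vertices each by Lemma 2, so the second claim follows by translation invariance. $\square$
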